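# A Sharp Lower Bound for Kernel-based Independence Tests with High-dimensional Clustered Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Plantinga, Xiang and Wu found empirically that, for clustered data, the Hilbert-Schmidt Independence Criterion (HSIC) has more power when computed on individual observations than on averaged or concatenated clusters. We determine how large this advantage is and whether better kernels could remove it. We consider a Gaussian linear model with $m$ clusters of size $d$, $p$ exposures and $q$ outcomes, where $m$ is large, $p\ge md/2$ and $m^{-2}\le p/q\le m^2$. Among permutation tests based on a sum of $J$ products of cluster-level matrices, we find the smallest detectable signal up to constant factors. The matrices may be arbitrary, provided that each is computed from one of the two variables alone. When exposures and errors share a within-cluster correlation matrix, the answer is $\sqrt{pq}/(m\sqrt J)$ for $J\le d^2$, and no test improves on the order attained at $J=d^2$. Every such cluster-level HSIC test therefore loses a factor of order $d$, and the $d^2$ products in the observation-level statistic are necessary up to a constant. The lower bound holds in finite samples and applies more generally to tests of bounded VC dimension.

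## 1 Introduction

Longitudinal studies often record a high-dimensional exposure, such as a microbiome profile, together with several outcomes at each visit. To test their independence, an analyst can compare every pair of visits, or can treat each subject as a single data point and compare only pairs of subjects. The second approach uses much smaller kernel matrices and restores an i.i.d. sample. We ask how much power it must give up.

Liu et al. [1] took the first approach. They derived the null distribution of the empirical HSIC [2] under within-cluster correlation. In simulations and in a microbiome study, their test outperformed two cluster-level tests: $\mathrm{HSIC_{mean}}$, which averages the visits, and $\mathrm{HSIC_{cat}}$, which concatenates them following Rudra et al. [3]. Their comparison used Gaussian and linear kernels. Since concatenation discards no data, a better kernel on concatenated clusters might seem able to close the gap.

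The available theory does not decide this. For $n$ i.i.d. Gaussian observations with $(p+q)/n$ bounded, Ramdas et al. [4] showed that no test detects a squared cross-covariance of smaller order than $\sqrt{pq}/n$; see [5] for a scalar outcome. That bound does not distinguish between classes of tests. Zhu et al. [6] described the limitations of particular kernels in high dimension, and Schrab et al. [7] gave power guarantees for incomplete kernel statistics. Neither rules out a better choice of kernel.

The closest lower bounds concern communication. For a scalar outcome and unlimited samples, Sahasranand and Tyagi [8] showed that detecting a squared correlation $\Delta$ takes order $p/\Delta$ bits of one-way communication; see also [9]. Trade-offs between communication and sample size are known for other testing problems [10, 11]. These results count bits, whereas one entry of a kernel matrix can encode an entire cluster. Our bound allows real numbers of unlimited precision. When specialized to bits, with $q=1$ and $n\le p$, it gives the larger order $p/\Delta^2$.

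In this work, we bound the power of a test by the VC dimension of its rejection rule, and we construct permutation tests that attain the bound in high dimension. This gives the optimal trade-off between the number of kernel products and the detectable signal, for arbitrary within-cluster correlation of the exposures and nonsingular correlation of the errors.

The proof combines several existing ideas. Hypercontractivity was used for correlation testing in [8], and nets of a VC class were used as messages in [12]. Information bounds were chained in [13]. Our hypercontractive inequality adapts arguments of Wang [14], Bobkov et al. [15] and Maurey [16]. To our knowledge, the resulting bound for kernel tests is new.

Section 2 describes the model and the class of tests. Section 3 states the lower and upper bounds, Section 4 evaluates them in examples, and Section 5 discusses their limitations.

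## 2 Background

This section specifies the alternatives and a measure of complexity for kernel tests. Unless stated otherwise, $C$ denotes a universal constant that may change between occurrences.

### 2.1 General setting

There are $m$ independent clusters of size $d$, and $n=md$. Cluster $i$ consists of $X_i\in\mathbb R^{d\times p}$ and $Y_i\in\mathbb R^{d\times q}$, with one row per observation. We write $X$ and $Y$ for the stacked matrices with $n$ rows.

**Assumption 2.1.** *The clusters satisfy $Y_i=X_iB+E_i$ for some $B\in\mathbb R^{p\times q}$. The columns of $X_i$ are $\mathcal N(0,\Omega_X)$, the columns of $E_i$ are $\mathcal N(0,\Omega_E)$, and all these columns are independent. Here $\Omega_X$ and $\Omega_E$ are correlation matrices, and $\Omega_E$ is nonsingular.*

This is a special case of the setting of [1]. The population HSIC with linear kernels is $\|B\|_F^2$. Let $P_B$ be the law of $(X,Y)$, and let $P_B^0$ be the product of its two marginals.

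Let $\lambda_1\ge\dots\ge\lambda_d\ge0$ be the eigenvalues of $\Omega_E^{-1}\Omega_X$. We consider the alternatives
$$\mathcal B(\Delta)=\{B:\ \|B\|_F^2\ge\Delta,\ \ \lambda_1\|B\|_{op}^2\le1\}.$$
The second constraint says that the signal variance does not exceed the noise variance in any direction.

Choose a nonsingular $D$ with $D\Omega_ED^T=I$ and $D\Omega_XD^T=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. Multiplying each cluster by $D$ gives the canonical form
$$X^*=L^{1/2}Z,\qquad Y^*=L^{1/2}ZB+E^*.\tag{1}$$
Here $Z$ and $E^*$ have independent standard normal entries, and $L=\operatorname{diag}(\ell_1,\dots,\ell_n)$ repeats $\lambda_1,\dots,\lambda_d$ in each cluster.

### 2.2 Kernel tests and their capacity

A *$J$-term statistic* has the form
$$S(X,Y)=\sum_{r=1}^J\langle K_r(X),K_r'(Y)\rangle_F,\tag{2}$$
where $K_r$ and $K'_r$ are arbitrary measurable maps into $m\times m$ matrices.

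Every cluster-level HSIC has $J=1$, even when each kernel is learned from its own variable. This includes $\mathrm{HSIC_{mean}}$ and $\mathrm{HSIC_{cat}}$ with median bandwidths. The statistic of [1] is $\operatorname{tr}(HK_XHK_Y)$, with $n\times n$ kernel matrices and $H=I-\mathbf 1\mathbf 1^T/n$. It has $J=d^2$, with one term for each pair of positions within clusters.

The permutation p-value is $\Pr_\pi\{S(X,\pi Y)\ge S(X,Y)\}$, where $\pi$ is a uniform permutation of the clusters. We use a definition that covers this and other calibrations.

**Definition 2.2.** *A p-value has capacity at most $N$ if*
$$\mathrm{pv}(x,y)=\Pr\nolimits_\omega\{(y,\omega)\in A_x\},$$
*where $\omega$ is an auxiliary random element, the event is jointly measurable, and the family $\{A_x\}$ has VC dimension at most $N$. A p-value is valid if $P_B^0(\mathrm{pv}\le t)\le t$ for all $B$ and all $t\ge0$.*

Homogeneous halfspaces in $\mathbb R^N$ have VC dimension $N$. The permutation event for (2) is linear in $K_1(X),\dots,K_J(X)$, so its p-value has capacity at most $Jm^2$. It is valid because permuting the clusters of $Y$ preserves $P_B^0$.

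The weighted chi-square calibration [17] of a cluster-level HSIC is also covered. For fixed chi-square draws, its event is linear in the centered kernel matrix of $X$ together with that matrix's eigenvalues. Its capacity is at most $m(m+1)/2+m$, which is at most $m^2$ for $m\ge3$.

Finally, a p-value that uses $X$ only through $N$ bits has capacity at most $N$.

## 3 Detection limits for cluster-correlated data

Let $W_N$ be the sum of the $N$ largest of the $n^2$ products $\ell_i\ell_j$. Let $g_J^2$ be the sum of the $J$ largest of the $d^2$ products $\lambda_j\lambda_k$. Then
$$W_{Jm^2}=m^2g_J^2,\qquad g_1=\lambda_1,\qquad g_{d^2}=\operatorname{tr}(\Omega_E^{-1}\Omega_X).$$
Our main result bounds the worst-case power of a test in terms of its own type I error.

**Theorem 3.1.** *Suppose that Assumption 2.1 holds. Let $1\le N\le n^2$ be an integer, and let $\Delta>0$ satisfy*
$$20\lambda_1\Delta(1+n/p)\le\min(p,q).\tag{3}$$
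*Put*
$$\delta=\Delta\sqrt{\frac{W_N(1+n/p)}{pq}}.$$
*For every p-value of capacity at most $N$ and every $\alpha\in(0,1)$,*
$$\inf_{B\in\mathcal B(\Delta)}P_B(\mathrm{pv}\le\alpha)\ \le\ \sup_BP_B^0(\mathrm{pv}\le\alpha+\delta)+C\big(\sqrt\delta+e^{-p/16}\big).\tag{4}$$
*When $N=n^2$, the bound holds for every p-value, regardless of capacity.*

Appendix B contains the proof. We give $B$ a Gaussian prior, so that $X$ affects $Y$ only through a covariance matrix. This covariance changes slowly with $X$, which yields a hypercontractive inequality. The inequality controls tests that use a finite summary of $X$, and chaining extends it to finite capacity. No moment assumption on the test statistic is needed.

We next give matching tests. Let $\mathcal J$ index $J$ largest products $\lambda_j\lambda_k$, and let $X^*_{(j)}$ and $Y^*_{(j)}$ collect the $j$-th rows of the $m$ transformed clusters. Define the $J$-term statistic
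$$S_J=\sum_{(j,k)\in\mathcal J}\big\langle X^*_{(j)}X^{*T}_{(k)},\ Y^*_{(j)}Y^{*T}_{(k)}\big\rangle_F.$$

**Proposition 3.2.** *Under Assumption 2.1, the permutation p-value satisfies*
$$P_B(\mathrm{pv}>\alpha)\le\frac C\alpha\Big(\frac1m+\frac{\sqrt{pq}}{m\,h\,\Delta}\Big)\quad\text{for all }B\in\mathcal B(\Delta)$$
*in each of the following cases.*

*(a) The statistic is the observation-level HSIC of [1] with linear kernels, $\Omega_X=\Omega_E=\Omega$, and $h=d^2/\operatorname{tr}(\Omega^2)$.*

*(b) The statistic is $S_J$, $pq\ge d$, and $h=g_J$.*

The proof, in Appendix C, compares the first two moments of the observed and permuted statistics. The test in (a) is called $\mathrm{HSIC_{perm}}$ in [1].

To combine these results, fix $\alpha,\beta>0$ with $\alpha+\beta<1$. Let $\Delta_J$ be the infimum of those $\Delta$ for which some valid p-value of capacity at most $Jm^2$ satisfies $P_B(\mathrm{pv}\le\alpha)\ge1-\beta$ for all $B\in\mathcal B(\Delta)$. Define $\Delta_{\rm all}$ in the same way, without the capacity restriction.

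**Theorem 3.3.** *Suppose that Assumption 2.1 holds, with $m\ge m_0(\alpha,\beta)$, $p\ge n/2$ and $m^{-2}\le p/q\le m^2$. Then, for $1\le J\le d^2$,*
$$\Delta_J\asymp\frac{\sqrt{pq}}{m\,g_J},\qquad \Delta_{\rm all}\asymp\frac{\sqrt{pq}}{m\operatorname{tr}(\Omega_E^{-1}\Omega_X)},$$
*with constants depending only on $\alpha$ and $\beta$. The order of $\Delta_J$ is attained by a $J$-term permutation test, and that of $\Delta_1$ by a cluster-level HSIC permutation test.*

The proof is in Appendix D. In this regime, the unavoidable cost of a cluster-level HSIC is an effective rank:
$$\frac{\Delta_1}{\Delta_{\rm all}}\asymp\frac{\lambda_1+\dots+\lambda_d}{\lambda_1}.\tag{5}$$

## 4 Examples

We evaluate the bounds analytically, under the conditions of Theorem 3.3. The dimensions in the microbiome application of [1] satisfy both of its dimension conditions: $m=141$, $d=3$, $p=381$ and $1\le q\le21$.

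### 4.1 A common within-cluster correlation

The simulations of [1] give exposures and errors the same correlation matrix $\Omega$ across visits. Then every $\lambda_j$ equals one, so
$$\Delta_J\asymp\frac{\sqrt{pq}}{m\sqrt J},\qquad\Delta_{\rm all}\asymp\frac{\sqrt{pq}}{md}.$$
No choice of kernels lets a valid $\mathrm{HSIC_{cat}}$ test of the form in Section 2.2 improve, beyond a constant, on keeping one visit per subject. Reaching the optimal order requires $J\asymp d^2$.

For AR(1) correlation $\rho_c$, we have $\operatorname{tr}(\Omega^2)\le d(1+\rho_c^2)/(1-\rho_c^2)$. By Proposition 3.2(a), the linear-kernel statistic of [1] is thus optimal in order whenever $|\rho_c|$ is bounded away from one. Multiplying each cluster by $\Omega^{-1/2}$ first makes it optimal for every nonsingular $\Omega$. In particular, the best achievable advantage over cluster-level testing does not shrink as $\rho_c$ grows.

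### 4.2 Exposures that persist over time

Suppose that the errors are independent across visits and the exposures have exchangeable correlation $\rho\in[0,1]$. The ratio in (5) is
$$\frac{d}{1+(d-1)\rho}.$$
For an exposure that is constant within clusters, such as a genotype measured in a longitudinal study, $\Omega_X$ has rank one. The ratio is then one for every $\Omega_E$, and a suitable cluster-level test loses only a constant factor.

### 4.3 Low-rank approximations and multiple kernels

A family of sets defined by a Boolean combination of $s$ polynomial inequalities of bounded degree, with $k$ real parameters, has VC dimension $O(k\log(s+1))$ [18]. This has two consequences when $\Omega_X=\Omega_E$.

First, suppose that the observation-level matrix $K_X$ is replaced by $FF^T$, where $F=F(X)$ has $r$ columns. Nyström and random-feature approximations have this form once their random draws are fixed. The permutation p-value has capacity at most $Cnr$. By Theorem 3.1, it cannot attain power $1-\beta$ when $\Delta$ satisfies (3) and is below a small multiple of $\sqrt{pq/(nr)}$.

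Second, the maximum of $M$ cluster-level HSIC statistics, calibrated by permutation, has capacity at most $CMm^2\log(M+1)$. It can reach the optimal order only if $M\log(M+1)\gtrsim d^2$.

## 5 Discussion

We have determined how the power of a kernel independence test depends on the number of cluster-level products it uses. In the high-dimensional Gaussian model with a common AR(1) correlation bounded away from $\pm1$, the linear-kernel statistic of Liu et al. can be improved only by constant factors, either in the signal it detects or in its number of terms.

The main limitation is the dimension requirement. For $p\ll n$, Theorem 3.1 still applies but is weaker by a factor of order $\sqrt{n/p}$. This factor is necessary for a bound based on capacity alone. Indeed, with $\Omega_X=\Omega_E=I$, the linear-kernel test has capacity $O(np)$ and detects signals of order $\sqrt{pq}/n$. We do not obtain a sharp result for cluster-level HSIC in that regime, which includes the simulations of [1]. Our constants are also too crude to predict numerical power at $d=3$.

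The lower bound does not cover kernels trained jointly on $X$ and $Y$, as in [19], unless the whole procedure has small capacity. On the other side, our upper bounds use permutation calibration, which controls type I error when the exposure cluster is independent of the outcome cluster. Liu et al. require only independence within each observation. Theorem 3.1 applies to tests valid under either null, but we do not prove attainability under their larger null or with their chi-square calibration. Finally, $S_J$ uses $\Omega_X$ and $\Omega_E$, although misspecifying them does not affect its validity.

# Appendix

## A Preliminary results

We use two lemmas, both proved in Appendix E. The first limits what a finite summary of one variable reveals about its dependence on the other.

**Lemma A.1.** *Let $\gamma$ be a standard Gaussian measure on a Euclidean space, let $\mathcal K$ be a closed set with $\gamma(\mathcal K)\ge1/2$, and let $\mu=\gamma(\cdot\mid\mathcal K)$. Let $(Q_z)_{z\in\mathcal K}$ be a probability kernel of mutually absolutely continuous laws. Suppose that, for some $a\ge0$ and $0<\varepsilon\le1/2$,*
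$$\int\Big(\frac{dQ_z}{dQ_{z'}}\Big)^2dQ_{z'}\le\exp\Big(a+\frac\varepsilon2\|z-z'\|^2\Big)\quad\text{for all }z,z'\in\mathcal K.\tag{6}$$
*Put $Q(dz,dy)=\mu(dz)Q_z(dy)$, let $\nu$ be its second marginal, and put $Q^0=\mu\otimes\nu$. Let $\phi(z,y)$ be bounded and depend on $z$ only through a measurable partition with at most $K$ cells. Then*
$$|Q\phi-Q^0\phi|\le\|\phi\|_{L^2(Q^0)}\big(e^a(4K)^{2\varepsilon}-1\big)^{1/2}.$$

The second lemma provides finite summaries at every resolution.

**Lemma A.2.** *If $\mathrm{pv}$ has capacity at most $N$, then for every probability measure $\nu$ and $0<u\le1$, the class $\{\mathrm{pv}(x,\cdot)\}$ has a $u$-net in $L^2(\nu)$ consisting of at most $(7/u)^{2N}$ of its members.*

We also use two standard tail bounds [20, 21]. For an $r\times s$ standard Gaussian matrix $G$ and $t\ge0$,
$$\Pr(\|G\|_{op}>\sqrt r+\sqrt s+t)\le e^{-t^2/2},\qquad \Pr(\chi^2_k<k/2)\le e^{-k/16}.\tag{7}$$

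## B Proof of Theorem 3.1

By enlarging $C$, we may assume that $\delta$ and $e^{-p/16}$ are below any given universal constant. In (1), $X$ is a function of $Z$ and $Y$ is a function of $Y^*$. We regard the p-value as a function of $(Z,Y^*)$, which does not increase its capacity. Let $\gamma$ be the law of $Z$.

**Step 1: the prior.** Give $B$ independent $\mathcal N(0,\tau^2)$ entries, where $\tau^2=2\Delta/(pq)$. By (7), with probability at least $1-2e^{-p/16}$, we have $\|B\|_F^2\ge\Delta$ and $\|B\|_{op}\le3\tau\sqrt{\max(p,q)}$. On this event, (3) gives
$$\lambda_1\|B\|_{op}^2\le\frac{18\lambda_1\Delta}{\min(p,q)}\le1,$$
so $B\in\mathcal B(\Delta)$. Writing $\bar P$ for the prior average of $P_B$, we obtain
$$\inf_{B\in\mathcal B(\Delta)}P_B(\mathrm{pv}\le\alpha)\le\bar P(\mathrm{pv}\le\alpha)+2e^{-p/16}.\tag{8}$$

The law of $Z$ does not depend on $B$. Hence the product $\bar P^0$ of the marginals of $\bar P$ is the prior average of $P_B^0$.

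Under $\bar P$ and given $Z=z$, the $q$ columns of $Y^*$ are independent $\mathcal N(0,\Sigma_z)$, where
$$\Sigma_z=I+\tau^2L^{1/2}zz^TL^{1/2}.$$
Call this conditional law $Q_z$.

**Step 2: verification of (6).** Let $\mathcal T$ index $N$ largest products $\ell_i\ell_j$. Every product outside $\mathcal T$ is at most $W_N/N$. Put $\kappa=\sqrt n+2\sqrt p$, so that $\kappa^2\le5(n+p)$, and define
$$\mathcal K=\Big\{z:\ \|z\|_{op}\le\kappa,\ \ \sum_{(i,j)\in\mathcal T}\ell_i\ell_j\,(zz^T-pI)_{ij}^2\le\frac{2pW_N}\delta\Big\}.$$
Each entry of $ZZ^T-pI$ has second moment at most $2p$. Markov's inequality and (7) give
$$\gamma(\mathcal K^c)\le\delta+e^{-p/2}\le1/2.\tag{9}$$

Fix $z,z'\in\mathcal K$, and let $t_1,\dots,t_n$ be the eigenvalues of $\Sigma_{z'}^{-1/2}(\Sigma_z-\Sigma_{z'})\Sigma_{z'}^{-1/2}$. Both $\Sigma_z-I$ and $\Sigma_{z'}-I$ lie between $0$ and $\tau^2\lambda_1\kappa^2I$, and $\tau^2\lambda_1\kappa^2\le1/2$ by (3). Thus $|t_i|\le1/2$ and $\sum_it_i^2\le\|\Sigma_z-\Sigma_{z'}\|_F^2$. Gaussian integration yields
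$$\int\Big(\frac{dQ_z}{dQ_{z'}}\Big)^2dQ_{z'}=\prod_i(1-t_i^2)^{-q/2}\le\exp\big(q\|\Sigma_z-\Sigma_{z'}\|_F^2\big).$$

We split the Frobenius norm over $\mathcal T$ and its complement. Since $\|zz^T-z'z'^T\|_F\le2\kappa\|z-z'\|_F$,
$$\begin{aligned}
q\|\Sigma_z-\Sigma_{z'}\|_F^2&=q\tau^4\sum_{i,j}\ell_i\ell_j(zz^T-z'z'^T)_{ij}^2\\
&\le q\tau^4\Big(\frac{8pW_N}\delta+\frac{4\kappa^2W_N}N\|z-z'\|_F^2\Big)\\
&\le32\delta+\frac{80\delta^2}N\|z-z'\|_F^2.
\end{aligned}\tag{10}$$
So (6) holds with $a=32\delta$ and $\varepsilon=160\delta^2/N\le1/2$. Define $\mu,\nu,Q,Q^0$ as in Lemma A.1.

**Step 3: chaining.** Let $f$ equal one on $(-\infty,\alpha]$, equal zero on $[\alpha+\delta,\infty)$, and be linear in between. Put $\phi=f(\mathrm{pv})$. Since $f$ is $1/\delta$-Lipschitz, Lemma A.2 gives a $2^{-k}$-net of $\{\phi(z,\cdot)\}$ in $L^2(\nu)$ with at most $(7\cdot2^k/\delta)^{2N}$ members.

For $k\ge1$, let $\phi_k(z,\cdot)$ be the first member of this net within $2^{-k}$ of $\phi(z,\cdot)$. This choice is measurable in $z$ by Fubini's theorem. Put $\phi_0=0$.

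The increment $\phi_k-\phi_{k-1}$ has $L^2(Q^0)$ norm at most $3\cdot2^{-k}$. It depends on $z$ through at most $K_k=(7\cdot2^k/\delta)^{4N}$ cells. For a universal $C_1$,
$$a+2\varepsilon\log(4K_k)\le32\delta+1280\,\delta^2\log(10\cdot2^k/\delta)\le C_1\delta k.$$
We may assume that $C_1\delta\le1/2$.

The functions $\phi_k$ take values in $[0,1]$ and converge to $\phi$ in $L^2(Q^0)$. Since $Q\ll Q^0$, their expectations converge under both laws. Lemma A.1 and the inequality $e^x-1\le xe^x$ now give
$$|Q\phi-Q^0\phi|\le\sum_{k\ge1}3\cdot2^{-k}\sqrt{C_1\delta k}\;e^{k/4}\le C\sqrt\delta.\tag{11}$$

If $N=n^2$, the complement of $\mathcal T$ is empty, and the second term in (10) is absent. Cauchy–Schwarz then gives $(Q_zg)^2\le e^aQ_{z'}g^2$ for bounded $g$. Averaging over $z'\sim\mu$ shows that $\|dQ_z/d\nu\|^2_{L^2(\nu)}\le e^a$. Consequently $|Q\phi-Q^0\phi|\le\sqrt{e^a-1}\le C\sqrt\delta$ for every $\phi$ with values in $[0,1]$. In this case (11) needs no capacity restriction.

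**Step 4: conclusion.** In total variation, $Q$ is within $\gamma(\mathcal K^c)$ of $\bar P$, and $Q^0$ is within $2\gamma(\mathcal K^c)$ of $\bar P^0$. Also $1\{\mathrm{pv}\le\alpha\}\le\phi\le1\{\mathrm{pv}\le\alpha+\delta\}$. By (11),
$$\bar P(\mathrm{pv}\le\alpha)\le\bar P^0(\mathrm{pv}\le\alpha+\delta)+C\sqrt\delta+3\gamma(\mathcal K^c).$$
Together with (8) and (9), this proves (4). $\square$

## C Proof of Proposition 3.2

We may assume that $m\ge3$. Write $b=\|B\|_F^2$. A cluster permutation $\pi$ acts on the $n$ rows and preserves their positions within clusters. Let $\Pi$ be its matrix, so that $(\Pi V)_i=V_{\pi i}$. In both cases the permuted statistic has the form
$$S_\pi=\sum_{i,j=1}^nw_{ij}\langle U_i,U_j\rangle\langle V_{\pi i},V_{\pi j}\rangle,$$
where $U_i$ and $V_i$ denote rows.

- In case (a), take $U=HX$, $V=HY$ and $w_{ij}=1$. Put $\Gamma=\Gamma'=H(I_m\otimes\Omega)H$.
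- In case (b), take $U=X^*$ and $V=Y^*$. Let $w$ be the symmetric part of the matrix indicating that the positions of $(i,j)$ belong to $\mathcal J$. Put $\Gamma=L$ and $\Gamma'=I$.

The matrices $w$, $\Gamma$ and $\Gamma'$ are invariant under $(i,j)\mapsto(\pi i,\pi j)$. The columns of $U$ are independent $\mathcal N(0,\Gamma)$. Moreover, $V-UB$ is independent of $U$ and has independent $\mathcal N(0,\Gamma')$ columns.

Let $T_\pi$ be obtained from $S_\pi$ by centering each of the two inner products at its expectation. By the invariance above, $S_\pi-T_\pi$ does not depend on $\pi$. We can therefore compute the p-value from $T_\pi$.

**Step 1: moments.** Fix $\pi$ and put $c=\Gamma\Pi^T$, so that $\mathbb E[U_{ir}V_{\pi j,s}]=c_{ij}B_{rs}$. Wick's product formula [22, Chapter 3] expands $T_\pi$ according to whether two, one or no pairs of a $U$ factor and a $V$ factor are contracted:
$$T_\pi=b\sum_{i,j}w_{ij}(c_{ii}c_{jj}+c_{ij}c_{ji})\ +\ 2\,{:}\!\operatorname{tr}(B^TU^TM\Pi V)\!{:}\ +\ T^{(4)}.\tag{12}$$
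Here colons denote the Wick product, $T^{(4)}$ is the Wick product of the quartic form $S_\pi$, and
$$M=\operatorname{diag}\Big(\sum_jw_{ij}c_{jj}\Big)_{i\le n}+w\circ c^T,$$
with $\circ$ the entrywise product. The last two terms of (12) are centered and orthogonal.

For a Gaussian vector with covariance $\Sigma$, a homogeneous Wick polynomial of degree $k$ with symmetric coefficient tensor $F$ has second moment $k!\langle F,\Sigma^{\otimes k}F\rangle$ [22, Chapter 3]. This quantity is increasing in $\Sigma$ in the positive semidefinite order.

Since $\Gamma\preceq\lambda_1\Gamma'$ and $\lambda_1\|B\|_{op}^2\le1$, the covariance of $V$ is at most twice its value at $B=0$. The covariance of a pair of vectors is at most twice its block-diagonal part. Thus the covariance of $(U,\Pi V)$ is at most four times its value at $B=0$. Evaluating both Wick second moments at that covariance gives
$$\operatorname{Var}(T_\pi)\le C\big\{\sigma_0^2+b\operatorname{tr}(\Gamma M\Gamma'M^T)\big\},\tag{13}$$
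where $\sigma_0^2$ is the variance of $T_{\rm id}$ in the model with $B=0$.

In the next two steps, suppose that $\pi$ fixes $f\le m/2$ clusters.

**Step 2: case (a).** Put $u=\operatorname{tr}\Gamma$, $v=\operatorname{tr}(\Gamma^2)$ and $\zeta=\mathbf 1^T\Omega\mathbf 1/d\in[0,d]$. Then $u=md-\zeta$ and $\operatorname{tr}c=fd-\zeta$, so $|\operatorname{tr}c|\le u/2$. Also $\sum_{i,j}c_{ij}c_{ji}\le v$, with equality at the identity. By (12),
$$\mathbb ET_{\rm id}-\mathbb ET_\pi\ge\tfrac34bu^2.$$

At $B=0$, $T_{\rm id}$ is a sum of $pq$ orthogonal terms $\langle xx^T-\Gamma,yy^T-\Gamma\rangle_F$, with $x,y$ independent $\mathcal N(0,\Gamma)$. Each has variance $2(v^2+\operatorname{tr}\Gamma^4)$, so $\sigma_0^2\le4pqv^2$.

For every permutation, $M=(\operatorname{tr}c)I+\Pi\Gamma$ has operator norm at most $2u$. Hence (13) bounds the variances of both $T_{\rm id}$ and $T_\pi$ by $C(pqv^2+bu^2v)$.

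Put $s=bu^2/(v\sqrt{pq})$. Since $u\ge(m-1)d$ and $v\le m\operatorname{tr}(\Omega^2)$, we have $s\ge\frac49mh\Delta/\sqrt{pq}$.

**Step 3: case (b).** Put $W=\sum_{i,j}w_{ij}\ell_i\ell_j=m^2g_J^2$. We have $\sum_{i,j}w_{ij}c_{ii}c_{jj}=f^2g_J^2$. We also have $\sum_{i,j}w_{ij}c_{ij}c_{ji}\le\sum_iw_{ii}\ell_i^2$, with equality at the identity. Therefore
$$\mathbb ET_{\rm id}-\mathbb ET_\pi\ge\tfrac34bW.$$

At $B=0$, terms belonging to distinct unordered pairs $\{i,j\}$ are orthogonal. Since $0\le w_{ij}\le1$,
$$\sigma_0^2=2pq\sum_{i\ne j}w_{ij}^2\ell_i\ell_j+4pq\sum_iw_{ii}^2\ell_i^2\le4pqW.$$

Let $r_i=\sum_jw_{ij}\ell_j$. The weights of row $i$ within any one cluster sum to at most $J$, so
$$r_i\le m\sum_{k\le\min(J,d)}\lambda_k\le m\Big(d\sum_{k\le\min(J,d)}\lambda_1\lambda_k\Big)^{1/2}\le\sqrt{dW}.$$
For every permutation, row $i$ of $M$ has Euclidean norm at most $r_i+w_{ii}\ell_i\le2r_i$. Thus
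$$\operatorname{tr}(LMM^T)\le4\sum_i\ell_ir_i^2\le4W\sqrt{dW}.$$
Using $d\le pq$, we see that (13) bounds both variances by $C(pqW+b\sqrt{pq}\,W^{3/2})$. In this case put $s=b\sqrt{W/(pq)}\ge mh\Delta/\sqrt{pq}$.

**Step 4: conclusion.** In both cases, Chebyshev's inequality gives
$$P_B(T_\pi\ge T_{\rm id})\le\min\{1,\ C(s^{-2}+s^{-1})\}\le C/s$$
whenever $\pi$ fixes at most $m/2$ clusters. A uniform permutation has one fixed cluster on average, so the remaining permutations have probability at most $2/m$. It follows that $\mathbb E_B[\mathrm{pv}]\le2/m+C/s$. Markov's inequality completes the proof. $\square$

## D Proof of Theorem 3.3

For the lower bound, take $N=Jm^2$ and $\Delta=c_0\sqrt{pq}/(mg_J)$ with $c_0\le1/60$. The assumptions give $1+n/p\le3$ and $\sqrt{pq}/m\le\min(p,q)$. Since $g_J\ge\lambda_1$, condition (3) holds, and $\delta\le\sqrt3c_0$.

By Theorem 3.1, a valid p-value of capacity at most $N$ has worst-case power at most $\alpha+C(\sqrt{c_0}+e^{-m/32})$. This is below $1-\beta$ when $c_0$ is small and $m$ is large, depending only on $\alpha$ and $\beta$. The same failure occurs at every smaller $\Delta$, because $\mathcal B(\Delta)$ grows as $\Delta$ decreases. Taking $J=d^2$ and using the last assertion of Theorem 3.1 gives the lower bound for $\Delta_{\rm all}$.

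For the upper bounds, $pq\ge n/2\ge d$, so Proposition 3.2(b) applies. The permutation p-value of $S_J$ is valid and has capacity at most $Jm^2$. Its type II error is at most $\beta$ once $m\ge C/(\alpha\beta)$ and $\Delta\ge C\sqrt{pq}/(\alpha\beta mg_J)$.

Finally, the first rows of the transformed clusters satisfy $Y^*_{(1)}=Z_{(1)}\sqrt{\lambda_1}B+E^*_{(1)}$. Applying Proposition 3.2(a) to these rows, with cluster size one, gives a cluster-level HSIC test that attains the order of $\Delta_1$. $\square$

## E Proofs of the lemmas

*Proof of Lemma A.1.* Write $Tg(z)=Q_zg$. We first show that, for bounded $g\ge0$,
$$\|Tg\|_{L^{1/\varepsilon}(\mu)}\le4^\varepsilon e^{a/2}\|g\|_{L^2(\nu)}.\tag{14}$$
By a limiting argument, we may assume that $g$ is bounded away from zero. Cauchy–Schwarz and (6) give
$$(Tg(z))^2\le Tg^2(z')\exp\big(a+\varepsilon\|z-z'\|^2/2\big),\qquad z,z'\in\mathcal K.$$

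Define $F=(e^{-a/2}Tg)^{1/\varepsilon}$ and $G=(Tg^2)^{-1/(2\varepsilon)}$ on $\mathcal K$, and set both to zero elsewhere. Then $F(z)G(z')\le e^{\|z-z'\|^2/4}$ for all $z,z'$. If $\varphi$ is the density of $\gamma$, the parallelogram identity implies
$$\sqrt{F(z)\varphi(z)\,G(z')\varphi(z')}\le\varphi\big((z+z')/2\big).$$

The Prékopa–Leindler inequality states that nonnegative measurable functions with $\sqrt{f_1(z)f_2(z')}\le f_3((z+z')/2)$ satisfy $\int f_1\int f_2\le(\int f_3)^2$. It gives $\gamma F\cdot\gamma G\le1$, and hence $\mu F\cdot\mu G\le4$. By Jensen's inequality,
$$\mu G\ge(\mu Tg^2)^{-1/(2\varepsilon)}=\|g\|_{L^2(\nu)}^{-1/\varepsilon}.$$
These two bounds prove (14).

Now let $\mathcal C_1,\mathcal C_2,\dots$ be the cells of the partition with positive masses $\mu_k=\mu(\mathcal C_k)$. Let $\rho_k(y)=Q(z\in\mathcal C_k\mid y)$. Hölder's inequality and (14) give
$$\|\rho_k\|_{L^2(\nu)}^2=\int_{\mathcal C_k}T\rho_k\,d\mu\le\mu_k^{1-\varepsilon}\,4^\varepsilon e^{a/2}\|\rho_k\|_{L^2(\nu)}.$$

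The likelihood ratio of the pair (cell, $y$) under $Q$ against $Q^0$ is $\rho_k(y)/\mu_k$. Its second moment under $Q^0$ is
$$\sum_k\frac{\|\rho_k\|^2_{L^2(\nu)}}{\mu_k}\le4^{2\varepsilon}e^a\sum_k\mu_k^{1-2\varepsilon}\le e^a(4K)^{2\varepsilon},$$
where the last step uses concavity. The ratio has mean one, and $\phi$ is a function of this pair. Cauchy–Schwarz now proves the lemma. $\square$

*Proof of Lemma A.2.* Haussler [23] proved that, under any probability measure, a family of sets of VC dimension at most $N$ has a $t$-net for the measure of the symmetric difference consisting of at most $e(N+1)(2e/t)^N$ of its members, for $0<t\le1$. Apply this to $\{A_x\}$ under $\nu\otimes\Pr_\omega$, with $t=u^2$. By Jensen's inequality,
$$\|\mathrm{pv}(x,\cdot)-\mathrm{pv}(x',\cdot)\|_{L^2(\nu)}^2\le(\nu\otimes\Pr\nolimits_\omega)(A_x\triangle A_{x'}).$$
The corresponding p-values therefore form a $u$-net. Since $e(N+1)\le e^{2N}$ and $2e^3<49$, its size is at most $(7/u)^{2N}$. $\square$
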